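\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\N}[1]{\|#1\|_2}
\newcommand{\thetaG}{\theta^*_{\mathrm{good}}}
\newcommand{\cons}[1]{m^{G,L}_{\alpha,\beta}(#1)}
\newcommand{\Qbeta}[1]{Q^L_\beta[#1]}
\newcommand{\CBBO}{\texorpdfstring{CB\textsuperscript{2}O}{CB2O}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
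\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\bfseries A Short Proof of the Robustness of Consensus-Based
Bi-Level Optimization Against Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
In decentralized federated learning, honest agents have to aggregate models without knowing which of them have been poisoned.
Garc\'ia Trillos, Akash, Li, Riedl, and Zhu proved that consensus-based bi-level optimization (\CBBO) withstands such attacks: in mean-field law, the benign agents approach the solution of the bi-level problem exponentially fast, up to any prescribed accuracy, whatever the malicious agents do.
In this paper, we give a short and self-contained proof of their theorem.
We treat both levels of the problem at once through the sublevel sets of a single function, and we bound the benign mass near the solution by completing one square.
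No separate estimate for the malicious agents and no bootstrap argument are needed.
The rate and the time window are unchanged, while five of the six assumptions on the objective functions can be dropped.
Continuity and uniqueness of the solution suffice.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Poisoning attacks are hard to detect in decentralized federated learning, since a harmful model may still have a small training loss~$L$.
The authors of~\cite{GALRZ} therefore propose to rank the models of small loss by a second function~$G$, which encodes a robustness criterion.
Training then becomes the bi-level problem
\begin{equation}\label{eq:bilevel}
    \thetaG := \argmin_{\theta\in\Theta} G(\theta),
    \qquad
    \Theta := \argmin_{\theta\in\R^d} L(\theta),
\end{equation}
which they solve by consensus-based bi-level optimization (\CBBO)~\cite{CB2O}.

\paragraph{Consensus-Based Bi-Level Optimization.}
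The method has hyperparameters $\alpha,\delta_q,R>0$ and $\beta\in(0,1)$.
Given a distribution of models $\varrho\in\CP(\R^d)$, it computes the quantiles $q^L_a[\varrho]:=\inf\{q\in\R:\varrho(L\leq q)\geq a\}$ and retains the models in
\begin{equation}\label{eq:Q}
    \Qbeta{\varrho}
    := \left\{\theta\in B_R(0): L(\theta)\leq\frac{2}{\beta}\int_{\beta/2}^{\beta}q^L_a[\varrho]\,da+\delta_q\right\}.
\end{equation}
Their weighted average is the consensus point
\begin{equation}\label{eq:consensus}
    \cons{\varrho}
    := \frac{\int_{\Qbeta{\varrho}}\theta\,e^{-\alpha G(\theta)}\,d\varrho(\theta)}{\int_{\Qbeta{\varrho}}e^{-\alpha G(\theta)}\,d\varrho(\theta)},
\end{equation}
which is defined whenever $\varrho(\Qbeta{\varrho})>0$.
Since balls are convex, it lies in $B_R(0)$.

\paragraph{Consensus-Based Bi-Level Optimization Under Attack.}
In the mean-field model of~\cite{GALRZ}, the population at time $t$ is a mixture $\rho_t=w_b\rho^b_t+w_m\rho^m_t$ of a benign law~$\rho^b_t$ and a malicious law~$\rho^m_t$, with $w_b+w_m=1$.
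The malicious law obeys no equation.
The benign agents drift towards the consensus point of the entire population and diffuse around it, so that, with parameters $\lambda,\sigma>0$,
\begin{equation}\label{eq:FP}
    \partial_t\rho^b_t
    = \lambda\operatorname{div}\big((\theta-m_t)\rho^b_t\big)
    + \frac{\sigma^2}{2}\Delta\big(\N{\theta-m_t}^2\,\rho^b_t\big),
    \qquad m_t:=\cons{\rho_t}.
\end{equation}
By \cite[Theorem~2.2]{GALRZ}, suitable hyperparameters make $\rho^b_t$ concentrate at $\thetaG$, up to a prescribed accuracy, under every attack.
The proof there extends the quantiled Laplace principle of \cite[Proposition~4.2]{CB2O}, bounds the near and the far malicious contributions separately, imports two further estimates \cite[Lemma~4.1 and Proposition~4.4]{CB2O}, and joins these pieces by a bootstrap argument.
This leads us to ask:
\begin{center}
    \emph{``How much of this machinery does the robustness of \CBBO{} require?''}
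\end{center}

\subsection{Contributions}

We prove \cite[Theorem~2.2]{GALRZ} in full (Theorem~\ref{thm:main}), using only calculus and elementary measure theory.
Three observations shorten the argument.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
    \item The point $\thetaG$ is the unique minimizer of the single function $\max\{L-L(\thetaG),G-G(\thetaG)\}$.
    Comparing two of its sublevel sets gives, in a few lines, a Laplace principle that applies to the mixture $\rho_t$ as a whole (Proposition~\ref{prop:laplace}).
    This replaces \cite[Propositions~2.3 and~2.5]{GALRZ} and \cite[Proposition~4.2]{CB2O}, and it needs none of their H\"older continuity, inverse continuity, and growth assumptions.
    \item The cube of a product of cosines is a test function for which the lower bound on the benign mass near $\thetaG$ follows by completing a square (Proposition~\ref{prop:mass}).
    This replaces the mollifier estimate \cite[Proposition~4.4]{CB2O}, which goes back to \cite[Proposition~4.6]{FKR} and is proved there by splitting the support into several regions.
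    \item Since $m_t\in B_R(0)$, this mass bound holds on the whole time interval before $\alpha$ and $\beta$ are chosen.
    Mass, consensus point, and Wasserstein distance can thus be estimated once each and in this order, without a bootstrap.
\end{enumerate}
The resulting thresholds retain the behavior emphasized in~\cite{GALRZ}: the one for $\beta$ is proportional to $w_b$, and the one for $\alpha$ grows logarithmically in $w_m/w_b$.

\subsection{Related Works}

\paragraph{Convergence of Consensus-Based Methods.}
Consensus-based optimization was introduced in~\cite{PTTM} and analyzed in~\cite{CCTT}.
The plan of combining a quantitative Laplace principle, a mass bound obtained from a compactly supported test function, and a differential inequality for the Wasserstein distance is due to Fornasier, Klock, and Riedl~\cite{FKR}.
We keep this plan, and the final computation in Section~\ref{sec:proof} is theirs.
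The works closest to ours are~\cite{CB2O} and~\cite{GALRZ}, which carry the plan out for \CBBO{} without and with attacks.
More recently, Chao, Sun, Riedl, Khadiv, and Etesami~\cite{CSRKE} treated an attack-free variant with soft quantiles.
Their mean-field proof also relies on inverse continuity, a mollifier, and a bootstrap.

\paragraph{Lower Bounds for the Mass and Classical Tools.}
Test functions of product form appear in~\cite{FKRaniso}, and polynomial ones in~\cite{FRRS,FS}.
An a priori bound on the consensus point is exploited in~\cite{FRRS}, where a projection is added to the dynamics; see also~\cite{CLS} for a mass estimate under such a bound.
In \CBBO{}, the bound is already part of~\eqref{eq:Q}.
Full support of solutions of the standard consensus-based optimization equation is established in~\cite{FSpos,Sun}, whereas we need an estimate that is uniform over all attacks and all $\alpha$ and~$\beta$.
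Two of our devices are classical in other fields.
Testing a parabolic equation against a first Dirichlet eigenfunction goes back to Kaplan~\cite{Kaplan}, and the maximum in~(i) is known in constrained optimization as the improvement function; see, e.g.,~\cite{SS}.

\subsection{Organization}

Section~\ref{sec:main} contains the theorem and its entire proof.
Section~\ref{sec:explicit}, on which the proof does not depend, shows what the dropped assumptions add quantitatively.
We close in Section~\ref{sec:conclusion}.

\subsection{Notation}

We write $B_r(\theta)$ for closed Euclidean balls and $\CN_r(\Theta):=\{\theta:\dist(\theta,\Theta)\leq r\}$.
The Borel probability measures on $\R^d$ form the set $\CP(\R^d)$.
Those with finite $p$-th moment form $\CP_p(\R^d)$, which carries the Wasserstein distance~$W_p$.
In particular, $W_2^2(\varrho,\delta_{\thetaG})=\int\N{\theta-\thetaG}^2\,d\varrho(\theta)$.

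\section{Robustness of \CBBO{} Against Attacks}\label{sec:main}

Of the conditions A1--A6 in \cite[Assumption~2.1]{GALRZ}, we keep only the first.

\begin{assumption}\label{asm:main}
    The functions $L,G:\R^d\to\R$ are continuous, and problem~\eqref{eq:bilevel} has exactly one solution~$\thetaG$.
\end{assumption}

A curve $\rho^b\in\CC([0,T^*],\CP_2(\R^d))$ is a weak solution of~\eqref{eq:FP} if $m_t$ is defined for all $t\in[0,T^*]$, is measurable in $t$, and
\begin{equation}\label{eq:weak}
    \int\phi\,d\rho^b_t-\int\phi\,d\rho^b_0
    = \int_0^t\!\!\int\CA_s\phi\,d\rho^b_s\,ds,
    \qquad
    \CA_s\phi:=-\lambda(\theta-m_s)\cdot\nabla\phi+\frac{\sigma^2}{2}\N{\theta-m_s}^2\,\Delta\phi,
\end{equation}
for all $t\in[0,T^*]$ and $\phi\in\CC^\infty_c(\R^d)$.
As $m_s$ is bounded, \eqref{eq:weak} extends to $\phi\in\CC^2_c(\R^d)$ by mollification.
It also extends to $\phi=\frac12\N{\theta-\thetaG}^2$.
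Indeed, if $\chi\in\CC^\infty_c(\R^d)$ equals $1$ near the origin and $\phi_n:=\phi\,\chi(\cdot/n)$, then $|\phi_n|+|\CA_s\phi_n|\leq C(1+\N{\theta}^2)$ uniformly in $n$ and $s$.
The second moments of $\rho^b_s$ are bounded on $[0,T^*]$, so dominated convergence applies.

\begin{theorem}[Convergence under attack, cf.\ {\cite[Theorem~2.2]{GALRZ}}]\label{thm:main}
    Let Assumption~\ref{asm:main} hold, and let $R>\N{\thetaG}$, $w_b\in(0,1]$, and $w_m=1-w_b$.
    Suppose that $\rho^b_0\in\CP_2(\R^d)$ has $\thetaG$ in its support and that $\lambda,\sigma>0$ satisfy $\kappa:=2\lambda-d\sigma^2>0$.
    For $\vartheta\in(0,1)$ and $0<\varepsilon<W_2^2(\rho^b_0,\delta_{\thetaG})/2$, put
    \begin{equation}\label{eq:Tstar}
        T^*:=\frac{1}{(1-\vartheta)\kappa}\log\frac{W_2^2(\rho^b_0,\delta_{\thetaG})}{2\varepsilon}.
    \end{equation}
    Then for every sufficiently small $\delta_q>0$ there are $\alpha_0,\beta_0>0$ with the following property.
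    For all $\alpha>\alpha_0$ and $\beta\in(0,\beta_0)$, every family $(\rho^m_t)_{t\in[0,T^*]}$ in $\CP(\R^d)$, and every weak solution $\rho^b$ of~\eqref{eq:FP} on $[0,T^*]$ starting from $\rho^b_0$, there is a time $T$ such that
    \begin{equation}\label{eq:hit}
        \frac{1-\vartheta}{1+\vartheta/2}\,T^*\leq T\leq T^*,
        \qquad
        \frac12W_2^2(\rho^b_T,\delta_{\thetaG})=\varepsilon,
    \end{equation}
    and
    \begin{equation}\label{eq:decay}
        W_2^2(\rho^b_t,\delta_{\thetaG})\leq W_2^2(\rho^b_0,\delta_{\thetaG})\,e^{-(1-\vartheta)\kappa t}
        \quad\text{for all }t\in[0,T].
    \end{equation}
\end{theorem}

As in the statement of \cite[Theorem~2.2]{GALRZ}, the thresholds $\alpha_0$ and $\beta_0$ depend on the problem data and on $R$, $\delta_q$, $\varepsilon$, $\vartheta$, and $w_b$, but not on the attack.
They are given in~\eqref{eq:beta} and~\eqref{eq:alpha}.
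Compared with the attack-free case $w_b=1$, the threshold $\beta_0$ is multiplied by $w_b$, and $\alpha_0$ increases by at most $\delta_q^{-1}\log(1+w_m/w_b)$.

\begin{remark}[Comparison of the hypotheses]
    Besides A2--A6, we have dropped the fourth moments, the continuity of $\rho^m$, and the continuity of $t\mapsto m_t$.
    The conditions $R>\N{\thetaG}$ and $w_b>0$ are implicit in~\cite{GALRZ}.
    There, $R$ is taken large enough for $B_R(0)$ to contain a ball around $\thetaG$, and $w_b>0$ is invoked in the choice of~$\beta$.
    For $w_b=0$ the conclusion fails when $\varepsilon$ is small, because the attack $\rho^m_t=\delta_z$ gives $m_t=z$ and so drives the benign mean to an arbitrary $z\in B_R(0)$.
\end{remark}

Adding constants to $L$ and $G$ changes neither~\eqref{eq:Q} nor~\eqref{eq:consensus}.
From now on we therefore assume that $L(\thetaG)=G(\thetaG)=0$, and hence that $L\geq0$.

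\subsection{Quantiled Laplace Principle}\label{sec:laplace}

For $s>0$, consider the joint sublevel set and its radius,
\begin{equation*}
    U_s:=\big\{\theta\in B_R(0):\max\{L(\theta),G(\theta)\}\leq s\big\},
    \qquad
    \rad(s):=\max_{\theta\in U_s}\N{\theta-\thetaG}.
\end{equation*}
By Assumption~\ref{asm:main}, the sets $U_s$ are compact neighborhoods of $\thetaG$ that decrease to $\{\thetaG\}$ as $s\downarrow0$.
By compactness, any open ball around $\thetaG$ contains one of them, that is,
\begin{equation}\label{eq:shrink}
    \lim_{s\downarrow0}\rad(s)=0.
\end{equation}

\begin{proposition}[Quantiled Laplace principle]\label{prop:laplace}
    If $\varrho\in\CP(\R^d)$ satisfies $\varrho(U_{\delta_q})\geq\beta$, then
    \begin{equation}\label{eq:laplace}
        \N{\cons{\varrho}-\thetaG}
        \leq\rad(2\delta_q)+\frac{2R\,e^{-\alpha\delta_q}}{\varrho(U_{\delta_q})}.
    \end{equation}
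\end{proposition}

The measure enters~\eqref{eq:laplace} only through the mass $\varrho(U_{\delta_q})$, to which malicious agents can only add.
This is why they need no estimate of their own.

\begin{proof}
    Since $L\geq0$ and $\varrho(L\leq\delta_q)\geq\beta$, we have $0\leq q^L_a[\varrho]\leq\delta_q$ for all $a\in(0,\beta]$.
    The threshold in~\eqref{eq:Q} thus lies in $[\delta_q,2\delta_q]$, and $Q:=\Qbeta{\varrho}$ satisfies
    \begin{equation*}
        U_{\delta_q}\subset Q\subset B_R(0)\cap\{L\leq2\delta_q\}.
    \end{equation*}
    The first inclusion gives $Z:=\int_Qe^{-\alpha G}\,d\varrho\geq e^{-\alpha\delta_q}\varrho(U_{\delta_q})$.
    The second shows that $G>2\delta_q$ on $Q\setminus U_{2\delta_q}$, whence
    \begin{equation}\label{eq:tail}
        \N{\theta-\thetaG}\,e^{-\alpha G(\theta)}\leq2R\,e^{-2\alpha\delta_q}
        \quad\text{for }\theta\in Q\setminus U_{2\delta_q}.
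    \end{equation}
    Splitting $Q$ into $Q\cap U_{2\delta_q}$ and $Q\setminus U_{2\delta_q}$, we obtain
    \begin{equation*}
        \N{\cons{\varrho}-\thetaG}
        \leq\frac1Z\int_Q\N{\theta-\thetaG}\,e^{-\alpha G(\theta)}\,d\varrho(\theta)
        \leq\rad(2\delta_q)+\frac{2R\,e^{-2\alpha\delta_q}}{e^{-\alpha\delta_q}\varrho(U_{\delta_q})}.\qedhere
    \end{equation*}
\end{proof}

\subsection{Control of the Benign Mass}\label{sec:mass}

We next show that no attack can drain the benign mass near $\thetaG$ in finite time.
For $r>0$, let
\begin{equation*}
    C_r:=\thetaG+[-r,r]^d,
    \qquad
    \psi(\theta):=\prod_{k=1}^d\cos\left(\frac{\pi(\theta-\thetaG)_k}{2r}\right),
    \qquad
    \phi_r:=\psi^3\,\mathbf{1}_{C_r}.
\end{equation*}
Since $\cos^3$ and its first two derivatives vanish at $\pm\pi/2$, the function $\phi_r$ belongs to $\CC^2_c(\R^d)$.
Moreover, $0\leq\phi_r\leq\mathbf{1}_{C_r}$ and $\phi_r(\thetaG)=1$.

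\begin{proposition}[Control of the benign mass]\label{prop:mass}
    Let $\rho^b$ be a weak solution of~\eqref{eq:FP} and let $t\in[0,T^*]$.
    If $\N{\theta-m_s}\leq M$ for all $\theta\in C_r$ and $s\in[0,t)$, then
    \begin{equation}\label{eq:mass}
        \rho^b_t(C_r)\geq e^{-pt}\int\phi_r\,d\rho^b_0,
        \qquad\text{where}\quad
        p:=\frac{3\lambda^2}{4\sigma^2}+\frac{3\pi^2d\sigma^2M^2}{8r^2}.
    \end{equation}
\end{proposition}

\begin{proof}
    We have $\Delta\psi=-\mu\psi$ with $\mu:=\pi^2d/(4r^2)$.
    On $C_r$, therefore, $\nabla\phi_r=3\psi^2\nabla\psi$ and $\Delta\phi_r=6\psi\N{\nabla\psi}^2-3\mu\psi^3$.
    Let $s<t$ and write $z:=\N{\theta-m_s}\N{\nabla\psi}$.
    As $\psi\geq0$ on $C_r$, the Cauchy--Schwarz inequality gives there
    \begin{equation*}
        \CA_s\phi_r
        \geq3\psi\big(\sigma^2z^2-\lambda\psi z\big)-\frac32\sigma^2\mu M^2\psi^3
        =3\psi\left(\sigma z-\frac{\lambda\psi}{2\sigma}\right)^2-p\,\psi^3
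        \geq-p\,\phi_r.
    \end{equation*}
    Outside of $C_r$, both $\CA_s\phi_r$ and $\phi_r$ vanish.
    By~\eqref{eq:weak}, the function $s\mapsto e^{ps}\int\phi_r\,d\rho^b_s$ is thus nondecreasing on $[0,t]$.
    Since $\phi_r\leq\mathbf{1}_{C_r}$, this yields~\eqref{eq:mass}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Throughout the proof we use the abbreviations
\begin{equation*}
    \CV(t):=\frac12W_2^2(\rho^b_t,\delta_{\thetaG})
    \qquad\text{and}\qquad
    \eta:=\frac{\vartheta\kappa}{6\lambda}\sqrt{\varepsilon}\leq\sqrt{\varepsilon}.
\end{equation*}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    By~\eqref{eq:shrink}, every sufficiently small $\delta_q>0$ satisfies $\rad(2\delta_q)\leq\eta/2$.
    Fix such a $\delta_q$ and then $r>0$ with $C_r\subset U_{\delta_q}$.

    \smallskip\noindent
    \textbf{Choice of $\beta$.}
    Both $C_r$ and $m_t$ lie in $B_R(0)$, so Proposition~\ref{prop:mass} applies with $M=2R$, whatever $\alpha$, $\beta$, and $\rho^m$ are.
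    For all $t\in[0,T^*]$, it gives
    \begin{equation}\label{eq:beta}
        \rho_t(U_{\delta_q})\geq w_b\,\rho^b_t(C_r)\geq
        \beta_0:=w_b\,e^{-pT^*}\int\phi_r\,d\rho^b_0.
    \end{equation}
    Here $\beta_0>0$, because $\thetaG\in\supp(\rho^b_0)$.
    Let $\beta\in(0,\beta_0)$.

    \smallskip\noindent
    \textbf{Choice of $\alpha$.}
    Let
    \begin{equation}\label{eq:alpha}
        \alpha>\alpha_0:=\frac{1}{\delta_q}\log\left(1+\frac{4R}{\eta\beta_0}\right).
    \end{equation}
    Then Proposition~\ref{prop:laplace} and~\eqref{eq:beta} yield
    \begin{equation}\label{eq:close}
        \N{m_t-\thetaG}\leq\frac{\eta}{2}+\frac{2R\,e^{-\alpha\delta_q}}{\beta_0}<\eta
        \quad\text{for all }t\in[0,T^*].
    \end{equation}

    \noindent
    \textbf{Main proof.}
    Take $\phi=\frac12\N{\theta-\thetaG}^2$ in~\eqref{eq:weak}.
    This shows that $\CV$ is absolutely continuous and that, for almost every $t$,
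    \begin{equation*}
        \CV'(t)+\kappa\CV(t)
        =(\lambda-d\sigma^2)\,(m_t-\thetaG)\cdot\int(\theta-\thetaG)\,d\rho^b_t(\theta)
        +\frac{d\sigma^2}{2}\N{m_t-\thetaG}^2.
    \end{equation*}
    Since $0<d\sigma^2<2\lambda$, both $|\lambda-d\sigma^2|$ and $d\sigma^2/2$ are at most $\lambda$.
    Let $T$ be the first time in $[0,T^*]$ at which $\CV$ equals $\varepsilon$, and let $T:=T^*$ if there is none.
    On $[0,T]$ we have $\CV\geq\varepsilon\geq\eta^2$.
    Hence, by~\eqref{eq:close} and the Cauchy--Schwarz inequality,
    \begin{equation*}
        |\CV'+\kappa\CV|
        \leq\lambda\big(\eta\sqrt{2\CV}+\eta^2\big)
        \leq3\lambda\eta\sqrt{\CV}
        \leq\frac{\vartheta\kappa}{2}\,\CV
        \quad\text{a.e.\ on }[0,T].
    \end{equation*}
    Dividing by $\CV$ and integrating, we obtain
    \begin{equation*}
        \CV(0)\,e^{-(1+\vartheta/2)\kappa t}\leq\CV(t)\leq\CV(0)\,e^{-(1-\vartheta)\kappa t}
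        \quad\text{for all }t\in[0,T].
    \end{equation*}
    The upper bound is~\eqref{eq:decay}.
    By~\eqref{eq:Tstar} it equals $\varepsilon$ at $t=T^*$, so $\CV(T)=\varepsilon$ also when $T=T^*$.
    The lower bound at $t=T$ now reads $(1+\vartheta/2)\kappa T\geq\log(\CV(0)/\varepsilon)=(1-\vartheta)\kappa T^*$, which proves~\eqref{eq:hit}.
\end{proof}

\section{Choice of the Hyperparameters Under Additional Assumptions}\label{sec:explicit}

The objectives enter the above proof only through the function $\rad$ and the radius~$r$.
The conditions A2--A6 of~\cite{GALRZ} make both explicit, and they allow thresholds that do not depend on~$R$.
In our normalization, these conditions provide positive constants with the following properties.
\begin{itemize}[itemsep=0pt]
    \item (A2, A4) Near $\thetaG$, $L(\theta)\leq H_L\N{\theta-\thetaG}^{h_L}$ and $G(\theta)\leq H_G\N{\theta-\thetaG}^{h_G}$.
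    \item (A3) If $L(\theta)\leq L_\infty$, then $\dist(\theta,\Theta)\leq L(\theta)^{\nu_L}/\eta_L$.
    \item (A5) For $0<r_G\leq R_G$, we have $G>G_\infty+\min_{B_{r_G}(\thetaG)}G$ on $\CN_{r_G}(\Theta)\setminus B_{r_G}(\thetaG)$.
    \item (A6) $G(\theta)\geq K_G\N{\theta-\thetaG}^{k_G}$ for all $\theta\in\CN_{R_G}(\Theta)$ outside some ball.
\end{itemize}
We assume them in the two remarks below.

\begin{remark}[Explicit constants]\label{rem:explicit}
    Let $s\leq\min\{L_\infty,G_\infty/2\}$ be so small that $r_G:=s^{\nu_L}/\eta_L\leq R_G$ and $G\geq-G_\infty/2$ on $B_{r_G}(\thetaG)$.
    By A3, $U_s\subset\CN_{r_G}(\Theta)$, and by A5, $G>s$ on $\CN_{r_G}(\Theta)\setminus B_{r_G}(\thetaG)$.
    Hence $\rad(s)\leq s^{\nu_L}/\eta_L$, for every $R$.
    As $\varepsilon\to0$, one may therefore take $\delta_q$ of order $\varepsilon^{1/(2\nu_L)}$ and, by A2 and A4, $r$ of order $\delta_q^{1/\min\{h_L,h_G\}}$.
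\end{remark}

\begin{remark}[Thresholds independent of $R$]
    Suppose that $t\mapsto m_t$ is continuous, as in~\cite{GALRZ}, and that $R\geq\N{\thetaG}+1$.
    By Remark~\ref{rem:explicit} and A3, we can fix $\delta_q$ and $r\leq1/\sqrt{d}$ independently of $R$ such that $\rad(2\delta_q)\leq\eta/2$, $C_r\subset U_{\delta_q}$, and $\{L\leq2\delta_q\}\subset\CN_{R_G}(\Theta)$.
    By A6,
    \begin{equation*}
        S:=\sup\big\{\N{\theta-\thetaG}\,e^{2\delta_q-G(\theta)}:L(\theta)\leq2\delta_q\big\}<\infty.
    \end{equation*}
    For $\alpha\geq1$, the bound~\eqref{eq:tail}, and with it~\eqref{eq:laplace}, holds with $S$ in place of $2R$.
    Define $\beta_0$ by~\eqref{eq:beta} with $M=1+\eta$, and $\alpha_0$ by~\eqref{eq:alpha} with $2S$ in place of $4R$.
    Neither depends on $R$.
    Let $\beta<\beta_0$ and $\alpha>\max\{1,\alpha_0\}$.
    If there were a first time $t\in[0,T^*]$ with $\N{m_t-\thetaG}\geq\eta$, Proposition~\ref{prop:mass} would give $\rho_t(U_{\delta_q})\geq\beta_0$, and the modified bound~\eqref{eq:laplace} would give $\N{m_t-\thetaG}<\eta$, a contradiction.
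    So $\N{m_t-\thetaG}<\eta$ on $[0,T^*]$, which is all that the last step of Section~\ref{sec:proof} uses.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

We have derived the robustness theorem of~\cite{GALRZ} from two facts.
A bounded consensus point cannot remove all benign mass from a neighborhood of $\thetaG$ in finite time.
Any fixed amount of such mass keeps the consensus point close to $\thetaG$ for suitable hyperparameters, wherever the remaining agents are.
Both facts hold for all continuous objectives with a unique bi-level solution.
Like the original theorem, the result concerns given weak solutions of the mean-field equation.
It does not address their existence or the approximation by finitely many agents.

\end{document}
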